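\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\chiobs}{\chi^{\mathrm{obs}}}
\renewcommand{\epsilon}{\varepsilon}

\title{Priority-based coordination along direct paths\\ is optimal up to a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In priority-based coordination, robots follow fixed paths, a planner decides only who passes before whom, and a feedback law does the rest. The approach is known to be safe and live. This paper determines how efficient it is for robots that are balls of equal size, occupy no space before their entry or after their exit, and follow \emph{direct} paths: each path makes steady progress in some direction of its own. Arbitrary segments, left and right turns, and shortest routes in a street grid are direct. We prove that the optimal makespan is $\Theta(C+D)$, where $C$ is the largest number of paths through a small ball and $D$ is the largest length. This order is attained by a total order of priority, found by random sampling and executed by the priority preserving control laws of Gregoire, with or without inertia. Under Poisson arrivals, a rule by which every robot computes its own priority carries a constant fraction of any demand that any policy can carry. Its sojourn times are $O(D)$ with exponential tails, whatever the size of the network. On some layouts, a single traffic signal and full-speed reservations both lose a factor $\Omega(D)$. Directness cannot be weakened to monotonicity, under which every total order can lose a factor $\Omega(\sqrt D)$.

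\medskip
\noindent\textbf{Keywords:} multi robot systems, coordination space, priority graph, intersection capacity, congestion and dilation, approximation algorithm
\end{abstract}

\section{Introduction}

\subsection{Motivation}

One reason to automate intersections is to let more traffic through them. In his thesis~\cite{Gregoire}, Gregoire proposed to plan only the passing order of the robots. He showed that priority graphs encode the homotopy classes of collision-free motions, and he built control laws that preserve the priorities, even when robots brake unexpectedly. Without inertia, his law is optimal within the chosen class.

The choice of the class was left open, and there can be exponentially many classes. The coordination system of~\cite{Gregoire} uses acyclic priorities, at an unknown cost. The thesis asks whether autonomous management can outperform traffic signals, and suggests that a signal-like behavior is best at high density. It also lists two goals for future work: an efficient distributed priority assignment, and stability guarantees for networks of intersections. Behind all of these lies one question. How much traffic can a given set of paths carry, and does a simple assignment of priorities carry it?

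\subsection{Signals, reservations or priorities?}

\paragraph{Optimizing over homotopy classes}
Exact methods enumerate the classes~\cite{Ghrist} or solve a mixed integer program~\cite{Akella,Altche}, and take exponential time in the worst case. Several problems on given paths are NP-hard even when the paths are straight~\cite{Dasler,Abrahamsen}. Prioritized planning~\cite{Erdmann} scales well, but the order is chosen by heuristics such as randomized search~\cite{Bennewitz}. Lin et al.~\cite{Lin} recently showed that cyclic priorities have smaller delays than every total order on some symmetric junctions. Constant-factor guarantees are known when robots may choose their paths freely in a grid~\cite{Demaine}.

\paragraph{Intersection management}
Reservation systems~\cite{Dresner} grant each vehicle a starting time and a velocity profile. The admission policy of~\cite{Gregoire} is inspired by them and aims to have every robot cross at full speed. Capacity has been studied for particular junctions, by queueing models~\cite{Dai}, by numerical optimization~\cite{Amouzadi}, and by designing lanes and periodic timetables together~\cite{Chen}.

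\paragraph{Packet routing}
Leighton, Maggs and Rao~\cite{LMR} proved that packets can be sent along given paths of a graph in time $O(\text{congestion}+\text{dilation})$. Their packets wait and overtake each other in buffers. Robots have no buffers: a waiting robot obstructs every nearby path, and two robots on almost parallel or almost opposite paths cannot change their order over a long stretch. If waiting is forbidden, the bound fails already for packets~\cite{Busch}.

The closest earlier work is the random rank protocol of Ranade~\cite{Ranade} and of Leighton, Maggs, Ranade and Rao~\cite{LMRR}. It routes $n$ packets with congestion $C$ through a bounded-degree leveled network of depth $L$ in time $O(C+L+\log n)$. Section~\ref{sec:random} adapts their delay sequence argument to the coordination space. Converting a static protocol into a dynamic one is also a familiar idea in that field~\cite{SV}.

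\subsection{Contributions}

All results concern balls of equal size that are obstacles only between their entry and their exit. Constants depend on the dimension, on the two parameters that quantify directness, and on the dynamics of a robot. They depend neither on the number of robots nor on the size of the layout. Paths may cross, merge, meet repeatedly or meet head-on.

\begin{enumerate}[(a)]
\item Along direct paths, the optimal makespan is $\Theta(C+D)$, and a total order that achieves this bound can be sampled efficiently (Theorem~\ref{thm:makespan}). To our knowledge, no constant-factor approximation was known even for discs on arbitrary segments in the plane. Moreover, total orders match every collision-free trajectory up to a constant factor, robot by robot (Theorem~\ref{thm:pareto}).
\item The capacity region of any network of direct lanes is determined, up to a constant factor, by the local load. It is achieved up to that factor without a central controller or a negotiation of priorities, even under independent random braking with exponential tails (Theorem~\ref{thm:capacity}).
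\item On straight paths, the makespan $O(C+D)$ remains attainable when speeds are confined to $[1-\eta,1]$, for any fixed $\eta>0$ (Theorem~\ref{thm:speed}). For $\eta=0$ the loss is polynomial in $D$, and so is the loss of a signal that governs the whole area (Theorem~\ref{thm:signals}).
\item On paths that are only monotone, total orders can lose a factor $\Omega(\sqrt D)$ (Theorem~\ref{thm:monotone}).
\end{enumerate}

\section{The coordination space along direct paths}

\paragraph{Sketch of the section}
We fix the model and give a lower bound that holds for all trajectories. We then isolate the one property of the control laws of~\cite{Gregoire} that the analysis needs.

\subsection{Lanes, robots and congestion}

Fix a dimension $d\geq2$. A \emph{lane} $\ell$ is a curve $\gamma_\ell:[0,L_\ell]\to\RR^d$, parametrized by arc length, with $L_\ell\geq1$. There are finitely many lanes, not necessarily distinct as curves. We discard unused lanes and put $D:=\max_\ell L_\ell$.

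Each robot $i$ is an open ball of diameter $1$ and follows a lane, whose curve and length we write $\gamma_i$ and $L_i$. Its coordinate $x_i(t)$ starts at $0$, never decreases, and has speed at most $1$. The robot waits outside the control area while $x_i=0$, is inside while $0<x_i<L_i$, and has exited once $x_i\geq L_i$. Robots $i$ and $j$ collide when $(x_i,x_j)$ belongs to
\[
\kappa_{ij}:=\{(y_i,y_j)\in(0,L_i)\times(0,L_j):\ |\gamma_i(y_i)-\gamma_j(y_j)|<1\}.
\]
Unlike in~\cite{Gregoire}, these sets need not be convex. The \emph{makespan} is the last exit time.

\begin{definition}[Direct lane]
Let $0<\alpha\leq1$ and $\beta\geq0$. A lane $\ell$ is $(\alpha,\beta)$-direct if there is a unit vector $v_\ell$ such that
\[
\langle v_\ell,\gamma_\ell(y')-\gamma_\ell(y)\rangle\geq\alpha(y'-y)-\beta\qquad\text{for all }0\leq y\leq y'\leq L_\ell.
\]
\end{definition}

\begin{example}
Segments are $(1,0)$-direct. Shortest routes in a square street grid are $(1/\sqrt2,0)$-direct, however often they turn. A plane curve whose heading stays in an interval of length $\theta<\pi$ is $(\cos(\theta/2),0)$-direct. The slack $\beta$ allows detours of bounded length, such as roundabouts. The vectors $v_\ell$ of different lanes are unrelated.
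\end{example}

For non-negative weights $\mu=(\mu_\ell)$ on the lanes, put
\[
\|\mu\|:=\max_{z\in\RR^d}\ \sum\{\mu_\ell:\ \gamma_\ell\text{ meets the closed ball of radius }1/4\text{ around }z\}.
\]
If lane $\ell$ has $n_\ell$ robots, the \emph{congestion} is $C:=\|(n_\ell)\|$. If it has an arrival rate $\lambda_\ell$, the \emph{load} is $\|\lambda\|$.

\begin{property}[Lower bound]\label{prop:lower}
In a collision-free trajectory, the robots that have exited by time $T$ have congestion at most $4T$. Hence the makespan is at least $(C+D)/5$, and long-run exit rates have load at most $4$.
\end{property}

\begin{proof}
A robot whose lane passes within $1/4$ of $z$ spends a time at least $1/4$ inside the control area with its center at distance less than $1/2$ from $z$. No two robots can do so simultaneously. For the makespan $T$, add the inequalities $C\leq4T$ and $D\leq T$.
\end{proof}

\subsection{Priority preserving control}

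An acyclic priority graph extends to a total order $\succ$, so we work with total orders. Every robot will have finitely many robots above it. For $j\succ i$, the completed obstacle region is
\[
\chiobs_{j\succ i}:=\{x:\ x_j\leq y_j\text{ and }x_i\geq y_i\text{ for some }(y_i,y_j)\in\kappa_{ij}\}.
\]
A trajectory \emph{respects} $\succ$ if it avoids all these regions. It is then collision-free. The complement of $\chiobs_{j\succ i}$ is stable under increasing $x_j$ and decreasing $x_i$.

Each robot rests at $0$ until its \emph{release time}. It then follows one of the two laws of~\cite[Chapters 4 and 5]{Gregoire}, updated in time slots of length $\Delta\leq1$.
\begin{itemize}
\item \emph{Velocity law.} Robots decide by decreasing priority. Robot $i$ moves at speed $1$ during the slot, unless this would lead into some $\chiobs_{j\succ i}$, in which case it stays put.
\item \emph{Acceleration law.} Robots have a common throttle acceleration and a common braking deceleration, and speeds saturate at $0$ and $1$. An \emph{impulse} is one slot of throttle followed by braking forever. Robot $i$ applies the throttle, unless an impulse of $i$, with all other robots braking, would lead into some $\chiobs_{j\succ i}$. In that case it brakes. We assume that $\Delta$ is small enough for an impulse from rest to cover a distance at most $1$.
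\end{itemize}

A \emph{step} is a pair $\sigma=(i,p)$ with $1\leq p\leq\lceil L_i\rceil$. Its \emph{location} is $\gamma_i(p-1)$, and it is \emph{completed} when $x_i\geq p$. Two steps are \emph{neighbors} if their locations are at distance at most $4$. Step $(i,p)$ is \emph{ready} when $i$ has been released, $x_i\geq p-1$, and every robot $j\succ i$ has completed all its steps that are neighbors of one of $(i,1),\dots,(i,p)$.

\begin{lemma}[Ready steps are completed quickly]\label{lem:prompt}
Both laws respect $\succ$ and complete every step at most a time $\tau$ after it becomes ready, where $\tau$ depends only on $\Delta$ and on the acceleration bounds.

Under the acceleration law, $\succ$ is still respected if robots also brake of their own accord. If this happens in at most $\xi$ slots between the time a step is ready and its completion, the bound for that step is $\tau(1+\xi)$.
\end{lemma}

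\begin{proof}
Priority preservation is proved in~\cite{Gregoire}. We recall the argument, which does not use convexity. Let $j\succ i$. Under the velocity law, $i$ either passes the test or does not move, so the pair does not enter $\chiobs_{j\succ i}$. Under the acceleration law, the invariant is that the trajectory obtained if both robots brake from now on avoids $\chiobs_{j\succ i}$. It holds while $i$ rests at $0$. Whatever $j$ does in a slot, it stays at or ahead of its previous braking trajectory. Robot $i$ either keeps its previous braking trajectory or replaces it by the impulse that it has just tested. So the invariant is preserved.

Now let $(i,p)$ be ready, let $j\succ i$, and let $(y_i,y_j)\in\kappa_{ij}$ with $y_i\leq p+1$. Put $q:=\lfloor y_j\rfloor+1$ and $p':=\min(p,\lfloor y_i\rfloor+1)$. The locations of $(j,q)$ and $(i,p')$ are at distance less than $1+1+2$. So $(j,q)$ is completed and $x_j\geq q>y_j$. Consequently, from now on no motion of $i$ that stays in $[0,p+1]$ can lead into $\chiobs_{j\succ i}$.

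Under the velocity law, $i$ therefore moves in every later slot that begins with $x_i<p$, and $\tau=2$ suffices.

For the acceleration law, choose $J$ such that $J-1$ slots of braking stop a robot from full speed. Let $\delta>0$ be the distance covered from rest in one slot of throttle. Consider $J$ consecutive slots that begin with $x_i<p$ and in which $i$ follows the law. If $i$ brakes in the first $J-1$, it is then at rest, its impulse stays in $[0,p+1]$, and it applies the throttle in the last one. So such a block of slots advances $i$ by at least $\delta$. Voluntary braking spoils at most $\xi$ blocks. The step is thus completed within $\Delta+J\Delta(\lceil1/\delta\rceil+\xi)$.
\end{proof}

\begin{definition}[Prompt execution]
An execution is $\tau$-prompt if it respects $\succ$ and completes each step $\sigma$ at most a time $w(\sigma)\geq0$ after it becomes ready. Conditionally on the robots and their priorities, the variables $w(\sigma)$ must be independent and satisfy $\EE\, e^{w(\sigma)/\tau}\leq e$.
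\end{definition}

Both laws are $\tau$-prompt with $w\equiv\tau$. With a larger $\tau$, the acceleration law remains prompt under voluntary braking, provided the bounds $\xi$ are independent of each other, of the arrivals and of the priorities, and have a uniformly bounded exponential moment.

\section{Random priority assignment}\label{sec:random}

\paragraph{Sketch of the section}
A late exit is explained by a long chain of steps, each waiting for the previous one. Directness forces a long chain to involve many robots. A random order is unlikely to rank those robots as the chain requires. In this section all lanes are $(\alpha,\beta)$-direct, and
\[
A:=(2\beta+9)/\alpha .
\]

\subsection{Chains}

\begin{definition}[Chain]
A chain is a finite sequence of steps in which $(j,q)$ is followed either by $(j,q+1)$ or by a neighbor $(i,p)$ with $j\succ i$. Its duration $w(\pi)$ is the sum of $w(\sigma)$ over its steps.
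\end{definition}

Priorities decrease along a chain, so the steps of any one robot in it are consecutive. We call them the \emph{run} of that robot.

\begin{lemma}[Chains explain delays]\label{lem:chain}
In a prompt execution, every step $\sigma$ is completed by time $r+w(\pi)$, for some chain $\pi$ that ends at $\sigma$ and whose first robot is released at time $r$.
\end{lemma}

\begin{proof}
Use induction on the robots by decreasing priority, and then on $p$. Step $(i,p)$ becomes ready at the release of $i$, or at the completion of $(i,p-1)$, or at the completion of a step $(j,q)$ with $j\succ i$ that is a neighbor of some $(i,p')$ with $p'\leq p$. In the first case, take the chain consisting of $(i,p)$ alone. In the second, append $(i,p)$ to the chain of $(i,p-1)$. In the third, append $(i,p'),\dots,(i,p)$ to the chain of $(j,q)$.
\end{proof}

\subsection{The proposed policy}

Fix a set $U$ of at most $(1+4/\alpha)^d$ unit vectors such that every unit vector is within $\alpha/2$ of $U$. Give each lane a vector $u\in U$ with $|u-v_\ell|\leq\alpha/2$. Then
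\begin{equation}\label{eq:level}
\langle u,\gamma_\ell(y')-\gamma_\ell(y)\rangle\geq\tfrac\alpha2(y'-y)-\beta\qquad(y\leq y').
\end{equation}
Tile $\RR^d$ by a grid of cubes of side $7D$, and color each cube by the parities of its $d$ indices. The \emph{class} of a lane is the pair formed by $u$ and by the color of the cube containing $\gamma_\ell(0)$. Number the classes from $1$ to $M:=2^d|U|$. A \emph{group} consists of the robots of one class that start in the same cube. Distinct cubes of one color are at distance at least $7D$. Hence distinct groups of one class have no neighboring steps.

\begin{definition}[Random priority rule]
Let $F>0$. A robot that arrives during $[(k-1)F,kF)$ belongs to frame $k$ and is released at time $kF$. It draws an independent uniform key in $[0,1]$. Robots are ranked lexicographically by (frame, class, key), a smaller triple meaning a higher priority. If all robots are present from the start, they form a single frame, released at time $0$.
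\end{definition}

A robot computes its triple from its own lane, a common clock and the constants of the rule. The rule imposes no barrier between classes or frames: a released robot advances whenever its control law allows.

\subsection{The weight of chains}

\begin{property}[Few neighbors]\label{prop:neighbors}
For any weights $\mu$ and any point $z$, the sum of $\mu_\ell$ over the pairs $(\ell,p)$ with $|\gamma_\ell(p-1)-z|\leq4$ is at most $33^dA\|\mu\|$.
\end{property}

\begin{proof}
A ball of radius $4$ is covered by $33^d$ balls of radius $1/4$. If $(\ell,p)$ and $(\ell,p')$ are both counted, then $\alpha|p-p'|-\beta\leq8$. So a lane is counted at most $1+(8+\beta)/\alpha\leq A$ times.
\end{proof}

\begin{property}[Long chains involve many robots]\label{prop:many}
A chain with $N$ steps and $m$ robots, all of the same class, satisfies $N\leq A(m+2\sqrt d\,D)$.
\end{property}

\begin{proof}
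The chain stays in one group, so its locations lie in a set of diameter at most $(7\sqrt d+2)D\leq9\sqrt d\,D$. Follow the value of $\langle u,\cdot\rangle$ along them. By~\eqref{eq:level}, a run of $\nu$ steps increases it by at least $\frac\alpha2(\nu-1)-\beta$. A change of robot decreases it by at most $4$. Hence $\frac\alpha2(N-m)-(\beta+4)m\leq9\sqrt d\,D$, which gives the claim.
\end{proof}

The \emph{weight} of a chain $\pi$ is $\exp(w(\pi)/(A\tau))$. Put $Q:=e^2\,33^dA^2$ and $K_0:=2MQ$.

\begin{lemma}[Expected weight]\label{lem:weight}
Suppose that the numbers $n_{\ell,k}$ of robots of lane $\ell$ in frame $k$ are independent, and that each is Poisson, binomial or constant, with mean $\mu_{\ell,k}$. Suppose that $\|(\mu_{\ell,k})_\ell\|\leq C$ for every $k$. Use the random priority rule and a $\tau$-prompt execution.

Fix $\ell$, $k$ and $r\geq0$. Let $Z$ be the total weight of the chains that begin in frame $k-r$ and end at the last step of a robot of lane $\ell$ and frame $k$. Then
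\[
\EE Z\leq\mu_{\ell,k}\exp\big((r+1)K_0(C+D)\big).
\]
\end{lemma}

\begin{proof}
Call a pair (frame, class) a \emph{batch}. The chains in question visit batches in increasing order, and at most $(r+1)M$ batches are available. The \emph{pattern} of a chain lists the frame, the lane, and the first and last step number of each run. It forgets the identities of the robots.

Fix a pattern with $m_b$ runs and $N_b$ steps in batch $b$. For each of the three distributions, $\EE[n(n-1)\cdots(n-a+1)]\leq(\EE n)^a$ for every integer $a\geq1$. So the expected number of ways to assign distinct robots to the runs is at most $\prod_{\text{runs}}\mu$, where $\mu$ is the mean for the lane and frame of the run. An assignment gives a chain only if the keys increase within each batch, which has probability $\prod_b1/m_b!$. The steps of a chain are distinct, and $\EE\, e^{w(\sigma)/(A\tau)}\leq e^{1/A}$ by Jensen's inequality. Hence the pattern contributes at most
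\[
\prod_b\frac{e^{N_b/A}}{m_b!}\ \prod_{\text{runs}}\mu
\]
to $\EE Z$. By Property~\ref{prop:many}, a pattern that can occur satisfies $N_b/A\leq2m_b+4\sqrt d\,D-N_b/A$ for every $b$. Writing $\nu$ for the number of steps of a run, the contribution is therefore at most
\begin{equation}\label{eq:pattern}
\prod_b\frac{e^{4\sqrt d\,D}}{m_b!}\ \prod_{\text{runs}}\mu\,e^{2-\nu/A}.
\end{equation}

Fix the numbers $m_b$, which determine the batch of every run. We sum~\eqref{eq:pattern} over the patterns by choosing the runs from last to first. The lane and the last step of the final run are prescribed. Given the last step of a run, the sum over its length gives a factor at most $\sum_{\nu\geq1}e^{2-\nu/A}\leq e^2A$. Given a run, the previous run ends at a neighbor of its first step. By Property~\ref{prop:neighbors}, the sum of $\mu$ over the choices of that lane and step is at most $33^dAC$. So the final run gives a factor $\mu_{\ell,k}\,e^2A$, and every other run gives a factor $QC$.

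Finally, sum over the $m_b$. The batch of the final run gives $\sum_{m\geq1}(QC)^{m-1}/m!\leq e^{QC}$, and every earlier batch gives $\sum_{m\geq0}(QC)^m/m!=e^{QC}$. Thus
\[
\EE Z\leq\mu_{\ell,k}\,e^2A\,\exp\big((r+1)M(QC+4\sqrt d\,D)\big).
\]
The claim follows from $e^2A\leq e^Q$, $4\sqrt d\leq Q$ and $D\geq1$.
\end{proof}

\section{Optimality up to a constant factor}

\paragraph{Sketch of the section}
We treat first a fixed set of robots, then continuing arrivals, and finally robots that cannot stop. The letter $K$ denotes a constant that depends only on $d$, $\alpha$ and $\beta$. For fixed $d$, it is polynomial in $1/\alpha$ and $\beta$.

\subsection{Makespan}

\begin{theorem}[Optimal makespan]\label{thm:makespan}
Let $n$ robots on $(\alpha,\beta)$-direct lanes be released at time $0$.
\begin{enumerate}[(a)]
\item Every collision-free trajectory has makespan at least $(C+D)/5$.
\item Under the random priority rule and any $\tau$-prompt execution, each robot exits by time $K\tau(C+D+s)$ with probability at least $1-e^{-s}$, for every $s\geq0$.
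\item There is a total order in which every chain has at most $K(C+D)$ steps. Under either control law, it gives makespan at most $K\tau(C+D)$. Given the locations of the steps and the vectors $v_\ell$, it can be found in expected time polynomial in $n$ and $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Property~\ref{prop:lower}. For the other parts, regard each robot as having a lane of its own, with $\mu=1$.

If a robot exits after time $A\tau(K_0(C+D)+s)$, Lemma~\ref{lem:chain} gives a chain of weight greater than $\exp(K_0(C+D)+s)$ that ends at its last step. Lemma~\ref{lem:weight} with $r=0$ and Markov's inequality give (b).

For (c), consider one group. Its cube is covered by $(15\sqrt d\,D)^d$ balls of radius $1/4$, so it has at most $n':=C(15\sqrt d\,D)^d$ robots. Note that $\log(2n')=O(C+D)$. Apply the computation of Lemma~\ref{lem:weight} to this group with $w\equiv\tau$, so that a chain of $N$ steps has weight $e^{N/A}$. Every chain extends to the last step of its last robot. Summing over the robots, we find that with probability at least $1/2$ all chains of the group satisfy
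\[
N\leq A\big(K_0(C+D)+\log(2n')\big).
\]
This can be tested by a longest path computation in the acyclic graph of steps. If $C$ is not given, use the largest number of steps within distance $4$ of a step, which lies between $C$ and $33^dAC$. Redraw the keys of each group until the group passes the test. An arbitrary chain splits into at most $M$ pieces, each within one group, so it has $O(C+D)$ steps. Lemmas~\ref{lem:prompt} and~\ref{lem:chain} give the makespan.
\end{proof}

The optimality theorem of~\cite{Gregoire} compares the control law, robot by robot, with the trajectories of the same homotopy class. At the price of a constant factor, exit times can be compared with those of all trajectories, including the ones whose priorities are cyclic.

\begin{theorem}[Acyclic priorities suffice]\label{thm:pareto}
Let finitely many robots on $(\alpha,\beta)$-direct lanes be released at time $0$. Take any collision-free trajectory, with exit times $T_i$. There is a total order such that, under either control law, every robot $i$ exits by time $20K\tau\,T_i$.
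\end{theorem}

\begin{proof}
For $a\geq0$, let $R_a$ be the set of robots with $2^a\leq T_i<2^{a+1}$. These sets cover all robots because $T_i\geq L_i\geq1$. By Property~\ref{prop:lower}, the set $R_a$ alone has $C+D\leq10\cdot2^a$. Order each $R_a$ by Theorem~\ref{thm:makespan}(c), and rank $R_0$ first, then $R_1$, and so on. A chain that ends in $R_a$ has at most $10K(1+2+\dots+2^a)\leq20K\,2^a$ steps. Apply Lemma~\ref{lem:chain}.
\end{proof}

In particular, acyclic priorities lose only a constant factor for the average exit time and for every weighted sum of exit times.

\subsection{Stability guarantees}

Robots now keep arriving. We say that arrivals are \emph{$(\rho,B)$-bounded} if two conditions hold. First, the numbers of arrivals on different lanes and in disjoint time intervals are independent, and each is Poisson, binomial or constant. Second, for every interval of length $t$, the vector $\mu$ of expected arrivals satisfies $\|\mu\|\leq\rho t+B$.

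Independent Poisson processes of load $\rho$ are $(\rho,0)$-bounded. The definition also covers the slotwise random arrivals simulated in~\cite{Gregoire}, and any deterministic sequence with load $\rho$ and bursts $B$. The \emph{sojourn time} of a robot runs from its arrival to its exit.

\begin{theorem}[Capacity of a network]\label{thm:capacity}
Consider any finite set of $(\alpha,\beta)$-direct lanes.
\begin{enumerate}[(a)]
\item No collision-free policy sustains rates of load greater than $4$.
\item Let arrivals be $(\rho,B)$-bounded with $\rho\leq1/(K\tau)$. Use the random priority rule with $F:=K\tau(B+D)$ and any $\tau$-prompt execution. Then, for every lane $\ell$, frame $k$ and $s\geq0$, the expected number of robots of that lane and frame whose sojourn time exceeds $2F+A\tau s$ is at most $e^{-s}\,\EE n_{\ell,k}$.
\end{enumerate}
\end{theorem}

The idea of the proof is that each additional frame crossed by a chain multiplies the expected weight by a bounded factor, and that the frame length more than pays for it.

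\begin{proof}
Part (a) is Property~\ref{prop:lower}. For (b), take $K\geq3AK_0$ and put $C:=\rho F+B$. Then $C+D\leq2(B+D)$, so
\[
\frac{F}{A\tau}\geq3K_0(B+D)\geq K_0(C+D)+1 .
\]
A robot of frame $k$ whose sojourn time exceeds $2F+A\tau s$ exits after time $(k+1)F+A\tau s$. Take the chain that Lemma~\ref{lem:chain} gives for its last step. This chain begins in some frame $k-r$ with $r\geq0$, released at time $(k-r)F$. Its duration therefore exceeds $(r+1)F+A\tau s$. Distinct robots give distinct chains. By Lemma~\ref{lem:weight}, the expected number of such robots on lane $\ell$ is at most
\[
\mu_{\ell,k}\sum_{r\geq0}\exp\Big((r+1)\Big(K_0(C+D)-\frac F{A\tau}\Big)-s\Big)
\leq\mu_{\ell,k}\,e^{-s}\sum_{r\geq0}e^{-(r+1)}\leq\mu_{\ell,k}\,e^{-s}.\qedhere
\]
\end{proof}

Thus, if any policy at all sustains the rates $\lambda$, the random priority rule is stable for Poisson arrivals of rates $\lambda/(4K\tau)$. It does not need to know these rates. The lanes may be routes through many junctions. Queues that spill back from one junction to another are covered, because a robot occupies space along its entire route.

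\subsection{Robots that cannot stop}

The control laws above may bring robots to a halt, which aircraft cannot do. On straight paths, a small variation of speed is enough. The next theorem bounds speeds only, not accelerations.

\begin{theorem}[Nearly constant speed]\label{thm:speed}
Let finitely many robots on straight lanes be released at time $0$, and let $0<\eta\leq1/2$. There is a collision-free trajectory in which every robot has speed in $[1-\eta,1]$ from its entry to its exit, and whose makespan is at most
\[
K\,\eta^{-(d-1)/2}\,(C/\eta+D),
\]
where $K$ depends only on $d$.
\end{theorem}

The idea of the proof is to let the robots follow a plane wave, each with the least slowly varying delay that keeps it behind the robots of higher priority. Bounding a least Lipschitz function by counting paths is a technique of Lipschitz percolation~\cite{Dirr}.

\begin{proof}
Put $\epsilon:=\eta/3$. Form classes and groups as before, but with a finer set $U$ of $O(\eta^{-(d-1)/2})$ vectors, so that the direction $v_\ell$ of each lane satisfies $\langle u,v_\ell\rangle\geq1/(1+\epsilon)$. We run the classes one after another, and the groups of a class simultaneously. It suffices to schedule one group in time $O(C/\epsilon+D)$.

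Let the \emph{level} $h$ be $\langle u,\cdot\rangle$ plus a constant, chosen so that $h\in[0,9\sqrt d\,D]$ on the lanes of the group. Write $h(\sigma)$ for the level of the location of a step $\sigma$. Order the group uniformly at random, and define by decreasing priority
\begin{equation}\label{eq:phi}
\varphi_i(y):=\max\Big\{0,\ \max_{j,\sigma,\sigma'}\big(\varphi_j(h(\sigma))+2-\epsilon|y-h(\sigma')|\big)\Big\},\qquad y\in\RR .
\end{equation}
The inner maximum is over robots $j\succ i$ and neighboring steps $\sigma$ of $j$ and $\sigma'$ of $i$. Robot $i$ passes level $y$ at time $(1+2\epsilon)y+\varphi_i(y)$.

\emph{Speed.} The function $\varphi_i$ is $\epsilon$-Lipschitz, so one unit of level takes a time in $[1+\epsilon,1+3\epsilon]$. It corresponds to a length in $[1,1+\epsilon]$. Hence the speed lies in $[1/(1+\eta),1]\subset[1-\eta,1]$.

\emph{Safety.} Let $j\succ i$, and take two points of their lanes at distance less than $1$, with levels $y_j$ and $y_i$. Each point is within distance $1$ of the location of a step of its robot, and these two steps are neighbors. By~\eqref{eq:phi}, $\varphi_i(y_i)\geq\varphi_j(y_j)+2-2\epsilon$. Since $|y_i-y_j|<1$, the two passing times differ by at least $1-4\epsilon>0$.

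\emph{Duration.} Replacing maxima by sums in~\eqref{eq:phi} gives
\[
e^{\varphi_i(y)}\leq1+\sum_{\sigma'}e^{2-\epsilon|y-h(\sigma')|}\sum_{j\succ i,\ \sigma}e^{\varphi_j(h(\sigma))}.
\]
The levels of successive steps of a robot increase by at least $1/2$, so $\sum_{\sigma'}e^{-\epsilon|y-h(\sigma')|}=O(1/\epsilon)$. Each step has $O(C)$ neighbors by Property~\ref{prop:neighbors}. Iterate the inequality. A term of depth $m$ is present only if $m+1$ distinct robots are ranked in a prescribed order, which has probability at most $1/m!$. Therefore
\[
\EE\, e^{\varphi_i(0)}\leq\sum_{m\geq0}\frac{O(C/\epsilon)^m}{m!}=e^{O(C/\epsilon)} .
\]
The group has at most $C(15\sqrt d\,D)^d$ robots. Summing over them, some order satisfies $\varphi_i(0)=O(C/\epsilon+D)$ for all $i$. The Lipschitz bound extends this to all levels in $[0,9\sqrt d\,D]$.
\end{proof}

\section{Lower bounds}

\paragraph{Sketch of the section}
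We show that two usual alternatives to priorities have no comparable guarantee. We then show that total orders have none on paths that are only monotone. The \emph{start time} of a robot is the last time at which its coordinate is $0$. Two robots of one lane always start at least one time unit apart.

\subsection{Signals and full-speed reservations}

A \emph{signal plan} is a collision-free trajectory in which robots of two intersecting lanes are never inside the control area together. This models one signal governing the whole area. A \emph{full-speed plan} is a collision-free trajectory in which every robot has speed $1$ from its start to its exit. The first construction below is of the kind used against routing without waiting~\cite{Busch}.

\begin{theorem}[Loss of signals and of full speed]\label{thm:signals}
For every $k\geq2$, there are $k$ lanes in the plane on which every signal plan and every full-speed plan has total throughput at most $2$, while the random priority rule is stable at total throughput $\Omega(k)$. The lanes can be chosen as grid routes with one turn and $D=O(k)$, or as segments with $D=O(k^4)$.
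\end{theorem}

\begin{proof}
We construct lanes with two properties. First, a ball of radius $1/4$ meets at most two lanes. Second, any two lanes cross at a point at arc length at least $1$ from their ends, and the two arc length coordinates of this point differ by at most $1/2$.

By the first property and Theorem~\ref{thm:capacity}, the rule is stable at rate $1/(2K\tau)$ on every lane. In a full-speed plan, two robots must pass a common point at least one time unit apart. By the second property, any two robots then start at least $1/2$ apart. In a signal plan, any two robots start at least $1$ apart. So the two properties prove the theorem.

\emph{Grid routes.} For $1\leq i\leq k$, lane $i$ goes from $(-3i,3i)$ to $(3i,3i)$ and then to $(3i,3k+3)$. A ball of radius $1/4$ meets at most one horizontal and one vertical piece. Lanes $i<j$ cross at $(3i,3j)$, at arc length $3i+3j$ on both.

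\emph{Segments.} Let $\Lambda:=8k^3$. Lane $i$ consists of the points $(\Lambda z,\ i^2-2iz)$ for $0\leq z\leq k+1$. Lanes $i$ and $j$ cross at $z=(i+j)/2$. Slopes are at most $2k/\Lambda$ in absolute value, so arc length exceeds the abscissa by at most $2k^2(k+1)/\Lambda\leq1/2$. The height of lane $i$ is $(z-i)^2-z^2$. For the lanes that meet a ball of radius $1/4$ centered at abscissa $\Lambda z$, the numbers $(z-i)^2$ differ by less than $1$. This allows at most one lane with $i\geq z$ and one with $i<z$.
\end{proof}

\subsection{Paths that are only monotone}

A plane lane is \emph{monotone} if its abscissa never decreases. This is the limiting case $\alpha=\beta=0$ of directness.

\begin{theorem}[Directness is needed]\label{thm:monotone}
There are instances with monotone lanes and arbitrarily large $D$ in which some collision-free trajectory has makespan $O(D)$, while every trajectory that respects a total order has makespan $\Omega(D^{3/2})$.
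\end{theorem}

The idea of the proof is to give each lane a long detour, at a place where the other lanes have little room for waiting robots. A total order must then send the robots in long trains, one lane at a time.

\begin{proof}[Construction]
Let $k\geq3$, $g:=6k$ and $H:=2gk$. In coordinates $(X,Y)$, start with the zigzags
\[
Y=-\operatorname{dist}(X-8i,\,8k\ZZ),\qquad 2\leq X\leq24k+2,\qquad 1\leq i\leq k .
\]
They follow the diagonal grid formed by the lines $X\pm Y\in8\ZZ$ and share no edge. Zigzags $i\neq j$ meet exactly when $X\equiv4(i+j)\pmod{4k}$, and no three meet at a point.

Zigzag $i$ has a peak at $X_i:=8k+8i$. To obtain lane $i$, replace the part with $|X-X_i|\leq1$ by the \emph{detour} through $(X_i-1,-1)$, $(X_i-1,H)$, $(X_i+1,H)$ and $(X_i+1,-1)$. Put $H$ robots on each lane. Then $D=\Theta(H)=\Theta(k^2)$. Two facts hold for all $i\neq j$.
\begin{enumerate}[(i)]
\item The first crossing of lanes $i$ and $j$ has an arc length coordinate between $1$ and $g$ on both lanes.
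\item Let $P$ and $P'$ be their crossings just before and just after the detour of lane $i$. Between them, lane $j$ has length $4\sqrt2\,k\leq g$. Indeed, it lies below lane $i$ there, so it has no peak and no detour.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of the upper bound]
Cut each lane into \emph{hops} at the midpoints of the grid edges. Subdivide the hop that contains the detour, so that all hops have lengths between $2$ and $6$. The ends of the hops are at distance at least $1$ from all other lanes. Hops of different lanes come within distance $1$ only if they share a crossing, and a hop contains at most one crossing. Two points of one lane at arc distance at least $2$ are at distance at least $1$.

Label each hop early or late, with different labels for the two hops of a crossing. Use rounds of length $12$. In each round, every robot inside the area makes one hop, in the first or second half of the round according to the label. Each lane starts a new robot every second round. No collision occurs, and the makespan is $O(H+D)=O(D)$.
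\end{proof}

\begin{proof}[Proof of the lower bound]
Take a trajectory of makespan $T$ that respects a total order. If $a\succ b$, then robot $a$ passes every crossing of their lanes before robot $b$ reaches it. If $a$ is $q$ places ahead of $b$ on one lane, then $x_a\geq\min(x_b+q,L_a)$ whenever $x_b>0$.

Let $t(a)$ be the time at which robot $a$ reaches its detour. A \emph{train} is the set of robots of one lane with a given value of $\lfloor t(a)/H\rfloor$. The robots of a train are consecutive on their lane, and there are at most $k(T/H+1)$ trains.

We claim that at most $g$ robots of a lane $j$ are ranked between two robots $a\succ a'$ of a train of another lane $i$. Otherwise, take $a\succ b_0\succ\dots\succ b_g\succ a'$ with $b_0,\dots,b_g$ on lane $j$, and take $P,P'$ from (ii). When $a'$ reaches $P$, robot $b_g$ has passed $P$. Then $b_0$ has reached $P'$, so $a$ has passed $P'$. The detour is longer than $H$, so $t(a')>t(a)+H$, a contradiction.

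Call a robot \emph{inner} if at least $2g$ robots of its train are ahead of it. We show that two inner robots $a\succ b$ start at least one time unit apart. We may assume that their lanes differ. Let $b'$ be the robot $g$ places ahead of $b$, and let $a^*$ and $b^*$ be the leaders of the two trains.

Suppose that $b'\succ a$. If $a^*\succ b^*$, the robots from $b^*$ to $b'$ are ranked between $a^*$ and $a$. If $b^*\succ a^*$, the robots from $a^*$ to $a$ are ranked between $b^*$ and $b$. In both cases there are at least $g+1$ of them, which contradicts the claim. Hence $a\succ b'$. As soon as $x_b>0$ we have $x_{b'}\geq g$. By (i), robot $a$ has then passed the first crossing of the two lanes, so $x_a\geq1$, as required.

There are thus at most $T+1$ inner robots, and at most $2g$ other robots in each train. Therefore
\[
kH\leq T+1+2gk\,(T/H+1)=2T+H+1 .
\]
It follows that $T\geq(k-2)H/2=\Omega(D^{3/2})$.
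\end{proof}

In this example two lanes cross several times, and the fast trajectory may order a pair of robots differently at different crossings. The theorem therefore compares total orders with arbitrary trajectories. It does not compare them with cyclic priority graphs under the convexity assumption of~\cite{Gregoire}.

\section{Conclusions and perspectives}

\subsection*{Conclusions}

For equal balls on direct paths, the search over homotopy classes can gain only a constant factor in makespan or throughput. The local load determines the capacity up to such a factor, and a random total order reaches it. Within the same factor, one also obtains brake safety, inertia, tolerance of random braking and a distributed assignment of priorities. A signal governing the whole area, or the requirement to cross at full speed, can cost a factor that grows with the size of the layout.

\subsection*{Limitations and perspectives}

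\paragraph{Constants}
The constants are large and have not been optimized. The results describe how efficiency scales with the layout. They do not decide which policy is best at a small junction with four arms.

\paragraph{Short trips}
The sojourn bound of Theorem~\ref{thm:capacity} involves the longest lane. We do not know when every robot can be given a sojourn time proportional to its own length at constant load.

\paragraph{Winding paths}
By Theorem~\ref{thm:monotone}, a guarantee for general paths must go beyond total orders. We do not know whether makespan $O(C+D)$ is always attainable for arbitrary simple routes on a network of one-way, single-file roads.

\end{document}
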